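# Sharp Stability Limits for Explicit Robbins–Monro Methods with Unknown Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Robbins–Monro method of Toulis, Horel and Airoldi never amplifies a perturbation of its starting point, whatever the Lipschitz constant $L$ of the regression function. Its update is implicit, so an experimenter who can only observe responses must replace it by explicit steps. We determine how much stability is then lost when $L$ is unknown. Our lower bounds cover all deterministic procedures that move in the span of the observed responses, with arbitrary data-dependent coefficients. They are worst-case over the dimension and the size of the perturbation, and hold along a sequence of condition numbers $\kappa\to\infty$.

If such a procedure converges uniformly on quadratics of condition number at most two, however slowly, then its amplification on smooth strongly convex objectives is at least $\exp(\kappa/\log^{2+\delta}\kappa)$ for every $\delta>0$. The power 2 cannot be lowered. If the procedure forgets its starting point at the proximal rate $n^{-a}$, the smallest possible amplification is $\exp\{(\pi^2a/16+o(1))\kappa/\log\kappa\}$. We construct a procedure that attains this value and has mean squared error $O(1/n)$ when $a\ge1/2$. For quadratics the optimal exponent is $\pi a\sqrt\kappa/2$. For strongly monotone equations it is $\pi a\kappa/2$, and the classical Robbins–Monro method is already optimal.

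## 1 Introduction

Robbins and Monro (1951) showed how to find the root $\theta_\star$ of a function $h$ that can only be observed with error. For $h:\mathbb R^p\to\mathbb R^p$, their recursion is
$$\theta_n=\theta_{n-1}-\gamma_n\{h(\theta_{n-1})+\varepsilon_n\}.\tag{1}$$
Suppose that $h$ is strongly monotone with constant $\mu$ and Lipschitz with constant $L$, and put $\kappa=L/\mu$. With $\gamma_n=a/(\mu n)$, the effect of the starting point eventually decays like $n^{-a}$. This schedule does not require knowledge of $L$.

The early iterations, however, can be very unstable. On a scalar linear problem the initial error is multiplied by roughly $2^{a\kappa}$ before it starts to fall (Toulis et al., 2014). To remove this effect, Toulis, Horel and Airoldi (2021) proposed the proximal Robbins–Monro method,
$$\theta_n^+=\theta_{n-1}-\gamma_nh(\theta_n^+),\qquad \theta_n=\theta_n^+-\gamma_n\varepsilon_n.\tag{2}$$
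Each step of (2) contracts by a factor $1/(1+\gamma_n\mu)$, regardless of $L$.

The first equation in (2) cannot be solved exactly from finitely many responses, so those authors approximate it by an inner loop of classical steps. They argue that the stability of (2) survives at almost no cost. Their guarantee for this nested procedure, however, chooses the inner step size and the length of the loop as functions of $L$. This paper asks how much of the stability of (2) an implementation can keep without that knowledge.

## 2 The stability of explicit procedures: An overview

We call a procedure *explicit* if it is deterministic and moves from $\theta_0$ only along linear combinations of the responses seen so far. The coefficients may depend on the data in any way, so the procedure is free to estimate $L$.

Run the procedure twice, with the same errors and different starting points. Its *sensitivity* after $n$ observations is the worst-case ratio $\|\theta_n-\theta_n'\|/\|\theta_0-\theta_0'\|$. Its *amplification* is the supremum of the sensitivity over $n$. Method (2) has sensitivity $O(n^{-a})$ and amplification one. Table 1 gives the best amplification available to an explicit procedure with the same rate of forgetting.

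| Regression function | Optimal log-amplification | Attained by |
|---|---|---|
| Strongly monotone | $\frac{\pi a}{2}\,\kappa$ | classical Robbins–Monro |
| Gradient of a strongly convex potential | $\frac{\pi^2a}{16}\,\kappa/\log\kappa$ | a new long-memory procedure |
| Gradient of a strongly convex quadratic | $\frac{\pi a}{2}\sqrt\kappa$ | a momentum procedure |

*Table 1. Leading terms, in the sense of the upper limit as $\kappa\to\infty$. The procedure knows $\mu$ but not $L$, and has sensitivity $O(n^{-a})$ for each fixed $\kappa$. The worst case is taken over all dimensions.*

The lower bounds have two steps. First, we run the procedure on a well-conditioned quadratic, where its error is described by a polynomial $P$ with $P(0)=1$. We then add a direction of high curvature without changing any response. This forces the sensitivity to be at least $|P|$ on a region of the complex plane. The region is part of a half-plane, a disc, or an interval, for the three rows of the table. Second, a Poisson integral shows that $P$ cannot be small on the regions with small $\kappa$ unless it is very large on those with large $\kappa$.

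### 2.1 Related work and contributions

Exponential factors in $L$ appear in the bounds of Moulines and Bach (2011) for (1). The closest lower bound is due to Yang et al. (2023). They prove that such a factor is unavoidable for untuned gradient descent with steps proportional to $n^{-1/2}$ on smooth, possibly nonconvex objectives. They also show that several adaptive methods avoid it in their convergence bounds. Their lower bound, like the example of Toulis et al. (2014), concerns one recursion. A qualitative ancestor of our results is the nonexistence of explicit A-stable integrators (Nevanlinna and Sipilä, 1974).

Our sensitivity is the Lipschitz form of the initialization stability of Attia and Koren (2021). They prove that Nesterov's method is exponentially unstable by placing suitable Hessians along its trajectory, an idea we also use. Chen et al. (2018) study tradeoffs between stability and convergence. Both papers take $L$ as known, and in that case gradient descent is stable. Arjevani and Shamir (2016) study missing information, mainly about $\mu$, for methods with predetermined coefficients.

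The tools have classical sources. Residual polynomials and indistinguishable rotated problems come from Nemirovsky and Yudin (1983). Poisson integrals yield performance limits in control (Freudenberg and Looze, 1985) and obstructions to weighted polynomial approximation (Koosis, 1988). Square-root integral tests similar to ours occur in function theory (Hayman and Korenblum, 1976). Our upper bound uses the circle criterion (Zames, 1966; see Lessard et al., 2016, for optimization).

The contributions here are lower bounds for all explicit procedures, adaptive ones included, together with matching constructions. We know of no earlier lower bound of this generality for unknown $L$. We also know of no earlier explicit procedure that combines polynomial forgetting with amplification $e^{o(\kappa)}$ on smooth strongly convex objectives.

## 3 Theory of explicit procedures

This section states the lower bounds, which are proved in Appendix A. Norms are Euclidean. We treat $\mu$ as known and rescale so that $\mu=1$ and $L=\kappa>1$. We use three classes of functions $h:\mathbb R^p\to\mathbb R^p$, with $p$ arbitrary:

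- $\mathcal M_\kappa$ contains the $\kappa$-Lipschitz functions with $\langle h(x)-h(x'),x-x'\rangle\ge\|x-x'\|^2$ for all $x,x'$.
- $\mathcal C_\kappa$ contains the gradients $h=\nabla F$ in $\mathcal M_\kappa$.
- $\mathcal Q_\kappa$ contains the affine functions in $\mathcal C_\kappa$.

Every member of $\mathcal C_\kappa$ satisfies the potential, Lipschitz and convexity assumptions of Toulis et al. (2021).

A procedure starts from $\theta_0$, selects points $w_1,w_2,\ldots$, observes $Y_k=h(w_k)+\varepsilon_k$, and reports $\theta_n$ after $n$ observations.

**Assumption 1 (explicit procedure).** In each dimension and for each $n\ge0$, the points $\theta_n$ and $w_{n+1}$ are deterministic functions of $(\theta_0,Y_1,\ldots,Y_n)$ and lie in $\theta_0+\operatorname{span}(Y_1,\ldots,Y_n)$. These functions do not depend on $\kappa$.

**Assumption 2 (errors).** Given the past, each $\varepsilon_k$ has mean zero and expected squared norm at most $\sigma^2$.

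Assumption 1 requires neither linearity nor continuity. It permits averaging, momentum, restarts, norm clipping and adaptive scalar step sizes. It includes the nested procedure of Toulis et al. (2021) under any rule that sets its parameters from the responses. It excludes coordinatewise scaling, and also implicit stochastic gradient descent, which needs more than responses. Assumption 2 is used only for the mean squared error in Theorem 4.

For a class $\mathcal H$, define
$$S_n(\mathcal H)=\sup\frac{\|\theta_n-\theta_n'\|}{\|\theta_0-\theta_0'\|},\qquad A(\mathcal H)=\sup_{n\ge0}S_n(\mathcal H)\in[1,\infty].$$
The first supremum is over $h\in\mathcal H$, distinct starting points, and error sequences shared by the two runs. All our lower bounds hold even if the errors are zero.

### 3.1 Convergence forces amplification

The first result assumes no rate of convergence.

**Theorem 1.** *Suppose that Assumption 1 holds. Suppose also that, without errors, $\|\theta_n-\theta_\star\|\to0$ uniformly over all dimensions, all $h\in\mathcal Q_2$ and all $\|\theta_0-\theta_\star\|\le1$. Then*
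$$\int_2^\infty\sqrt{\frac{\log A(\mathcal C_\kappa)}{\kappa^3}}\,d\kappa=\infty.$$
*In particular, for each $\delta>0$ there are arbitrarily large $\kappa$ with $A(\mathcal C_\kappa)\ge\exp(\kappa/\log^{2+\delta}\kappa)$.*

Thus uniform convergence on the easiest problems already rules out amplification that is polynomial in $\kappa$, or even of size $\exp(\kappa^{0.99})$. Theorem 4 will show that the power 2 cannot be replaced by a smaller number.

### 3.2 Sharp exponents at the proximal rate

We next require the procedure to forget its starting point as fast as (2).

**Theorem 2.** *Suppose that Assumption 1 holds, and let $a>0$. Let $\mathcal H$ be one of $\mathcal M,\mathcal C,\mathcal Q$, and suppose that $S_n(\mathcal H_\kappa)\le n^{-a+o(1)}$ as $n\to\infty$ for each fixed $\kappa$. Then, in the respective cases,*
$$\limsup_{\kappa\to\infty}\frac{\log A(\mathcal M_\kappa)}{\kappa}\ge\frac{\pi a}{2},\qquad
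\limsup_{\kappa\to\infty}\frac{\log A(\mathcal C_\kappa)}{\kappa/\log\kappa}\ge\frac{\pi^2a}{16},\qquad
\limsup_{\kappa\to\infty}\frac{\log A(\mathcal Q_\kappa)}{\sqrt\kappa}\ge\frac{\pi a}{2}.$$

*Remark 3.1.* No such bound can hold at a prescribed value $\kappa_1$. Recursion (1) with $\gamma_n=\min(a/n,\kappa_1^{-2})$ has amplification one there. The theorems describe the cost of using one procedure for every $\kappa$.

*Remark 3.2.* Against an adaptive procedure, the proofs use dimension $n+3$ and a very small perturbation. A large sensitivity then need not mean a large error, so there is no conflict with the convergence bounds of Yang et al. (2023). For predetermined coefficients, the polynomial in the proofs satisfies $\theta_n=P(\lambda)\theta_0$ when $h(\theta)=\lambda\theta$ on $\mathbb R$ or on $\mathbb C=\mathbb R^2$. The first and third bounds then describe growth of the error itself, in dimensions two and one.

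*Remark 3.3.* The bounds for $\mathcal C$ and $\mathcal Q$ remain valid if the procedure also observes $F(w_k)$. Hence they cover line searches.

## 4 Procedures that attain the bounds

All procedures in this section have predetermined coefficients. Adapting to the data therefore does not improve the leading exponents. The proofs are in Appendix B.

### 4.1 Monotone and quadratic problems

Let $\Gamma_n=\prod_{k=1}^n(1+a/k)^{-1}$, which has order $n^{-a}$. This is the contraction factor of (2) with $\gamma_k=a/k$. Besides (1), consider the heavy-ball type recursion (cf. Polyak, 1964)
$$w_1=\theta_0,\qquad w_{k+1}=w_k+\gamma_k(\theta_{k-1}-w_k),\qquad \theta_k=\theta_{k-1}+\gamma_k(w_k-Y_k-\theta_{k-1}).\tag{3}$$

**Theorem 3.**

*(a) With $\gamma_k=a/(k+a)$, procedure (1) has $S_n(\mathcal M_\kappa)\le\Gamma_ne^{\pi a\kappa/2}$, and procedure (3) has $S_n(\mathcal Q_\kappa)\le\Gamma_n\sqrt\kappa\,e^{\pi a\sqrt\kappa/2}$.*

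*(b) Let $S(\kappa)$ be the sensitivity on $\mathcal M_\kappa$ of $n$ steps of (1), with any $\gamma_1,\ldots,\gamma_n\in(0,1)$. Let $\tilde S(\kappa)$ be the sensitivity on $\mathcal M_\kappa$ of any explicit procedure after $m\ge1$ observations. If $\tilde S(\kappa)\le S(\kappa)$ for all $\kappa>1$, then $\tilde S=S$.*

Part (b) is exact, and $m$ may be much larger than $n$. On monotone problems, any gain in sensitivity over the classical method at one condition number must be paid for at another.

### 4.2 Convex potentials

When a potential exists, the classical method can be improved by a logarithmic factor in the exponent. Fix $a>0$ and $\tau\in(0,1]$. The case $\tau=1$ gives the proximal rate. For a large integer $N$, put
$$T=a\log^\tau N+2\log\log N,\qquad \ell(s)=\{\log(1+s)\}^{\tau/2},$$
with principal branches. Define real weights $b_j$ by
$$\Phi(\zeta)=\sum_{j\ge1}b_j\zeta^j=a_N\frac{\{\ell(N)-\ell(s)\}^2}{s},\qquad s=N(1-e^{-T/N}\zeta),\quad |\zeta|<e^{T/N},\tag{4}$$
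where $a_N>0$ is chosen so that $\Phi(1)=1$. At $\zeta=1$ we have $s\sim T$, so $a_N\to a$. Fix $N_0\ge3$ such that $2\le T\le N$ and $a_N\le2a$ for all $N\ge N_0$.

A *block* of length $N$ computes
$$u_0=\theta_0,\qquad u_k=\theta_0+\sum_{j=0}^{k-1}b_{k-j}(u_j-\theta_0-\bar Y_j),\quad 1\le k\le N,\tag{5}$$
and returns $u_N$. Here $\bar Y_j$ is the average of $m_j=\lceil Te^{-T(N-j)/(2N)}\rceil$ responses at $u_j$.

The procedure runs blocks of lengths $N_0,2N_0,4N_0,\ldots$, each started from $\theta_0$. It reports the output of the last completed block, or $\theta_0$ if there is none.

**Theorem 4.** *This procedure satisfies Assumption 1. There is a finite function $C(\kappa)$, depending only on $a$ and $\tau$, with*
$$\limsup_{\kappa\to\infty}\frac{\log C(\kappa)}{\kappa/\log^{2-\tau}\kappa}\le\frac{\pi^2a\tau^2}{16},$$
*such that $S_n(\mathcal C_\kappa)\le C(\kappa)e^{-a\log^\tau n}$ for all $n\ge1$ and $\kappa>1$. Under Assumption 2, for every $h\in\mathcal C_\kappa$,*
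$$\big(\mathrm E\|\theta_n-\theta_\star\|^2\big)^{1/2}\le C(\kappa)\Big\{e^{-a\log^\tau n}\|\theta_0-\theta_\star\|+\frac{\sigma}{\sqrt n}\Big\}.$$

Taking $\tau=1$ matches the constant $\pi^2a/16$ in Theorem 2, and gives mean squared error $O(1/n)$ if $a\ge1/2$. Taking $\tau$ small shows that the power 2 in Theorem 1 is sharp.

*Remark 4.1.* Procedure (5) stores a whole block of responses, and its gain is asymptotic in $\kappa$. Its purpose is to show that the lower bound is exact. We make no claim about its practical performance.

## 5 Concluding remarks

The proximal Robbins–Monro method is stable uniformly in $L$. Theorem 1 shows that no uniformly convergent explicit procedure shares this property. In particular, the dependence on $L$ in the tuning of the nested implementation cannot be removed while keeping this form of stability. Theorems 2–4 give the exact leading cost of not knowing $L$.

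Two questions remain open here. One is whether randomization or leaving the span of the responses can reduce the exponents. The other is how the sensitivity of adaptive procedures behaves when the dimension is fixed or the perturbation has a prescribed size.

## A Proofs of the lower bounds

We use the following standard inequality. If $f$ is holomorphic for $\operatorname{Re}s>0$, continuous for $\operatorname{Re}s\ge0$, and of polynomial growth, then
$$\log|f(s)|\le\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-iy|^2}\log|f(iy)|\,dy.\tag{6}$$
For bounded $f$, see Garnett (1981, Chapter II). The general case follows on dividing by a power of $1+s$. At $s=1$, the measure in (6) is the probability measure
$$\omega(dy)=\frac{dy}{\pi(1+y^2)}.$$

Write $\mathbb D[c,d]$ for the closed disc with diameter $[c,d]$. For $\lambda\ne c$,
$$\lambda\in\mathbb D[c,d]\iff\operatorname{Re}\frac1{\lambda-c}\ge\frac1{d-c}.\tag{7}$$

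### A.1 Reduction to polynomials

Associate a region with each class:
$$\Omega(\mathcal M_\kappa)=\{\operatorname{Re}\lambda\ge1,\ |\lambda|\le\kappa\},\qquad \Omega(\mathcal C_\kappa)=\mathbb D[1,\kappa],\qquad \Omega(\mathcal Q_\kappa)=[1,\kappa].$$

**Lemma 1.** *Fix an explicit procedure, $n\ge1$ and $\kappa_0>1$. Let $D=\operatorname{diag}(d_0,\ldots,d_n)$ with $d_i=1+(\kappa_0-1)(i+1)/(n+2)$, and let $v=(1,\ldots,1)^\top/\sqrt{n+1}$. Run the procedure without errors on $h_0(x,z)=(Dx,d_0z)$ in $\mathbb R^{n+1}\times\mathbb R^2$, starting from $(v,0)$.*

*Then $\theta_n=(P(D)v,0)$ for a real polynomial $P$ of degree at most $n$ with $P(0)=1$. Moreover, for each of the three classes and all $\kappa\ge\kappa_0$,*
$$|P(\lambda)|\le S_n(\mathcal H_\kappa)\qquad\text{for all }\lambda\in\Omega(\mathcal H_\kappa).$$

**Proof.** By induction and the span condition, $w_k=(x_k,0)$, where $x_k=P_k(D)v$, $\deg P_k\le k-1$ and $P_k(0)=1$. The same argument gives the form of $\theta_n$.

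By continuity, it suffices to treat $\lambda$ in the relative interior of the region. Identify $\mathbb R^2$ with $\mathbb C$. Since the $d_i$ are distinct, $q\mapsto q(D)v$ is a bijection from real polynomials of degree at most $n$ onto $\mathbb R^{n+1}$. Define the real-linear map $\Pi$ by $\Pi(q(D)v)=q(\lambda)$. The subspace $V=\{q(D)v:\deg q<n\}$ contains $x_1,\ldots,x_n$, and
$$\Pi Dx=\lambda\Pi x\qquad(x\in V).$$
For small $t>0$, put
$$B=(I-t^2\Pi^\top\Pi)^{1/2},\qquad Ux=(Bx,t\Pi x).$$
The map $U$ is an isometry, so some orthogonal matrix $O$ satisfies $O(x,0)=Ux$ for all $x$. Also $B\to I$ as $t\to0$.

We will construct $g\in\mathcal H_\kappa$ such that

1. $g(Ux_k)=UDx_k$ for $k\le n$;
2. $g$ maps the subspace $E=\{z=0\}$ into itself.

Given such a $g$, let $h(\theta)=O^\top g(O\theta)$. Then $h\in\mathcal H_\kappa$. By property 1, $h(w_k)=h_0(w_k)$ for $k\le n$. The procedure started from $(v,0)$ therefore reports the same $\theta_n$ on $h$ as on $h_0$. The distances of $\theta_0$ and $\theta_n$ from $O^\top E$ are $t$ and $t|P(\lambda)|$.

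Start a second run on $h$ at the projection of $\theta_0$ onto $O^\top E$. By property 2 and the span condition, this run stays in $O^\top E$. Hence $S_n(\mathcal H_\kappa)\ge|P(\lambda)|$. It remains to construct $g$.

*Monotone case.* Take $g(x,z)=(BDB^{-1}x,\lambda z)$. Both properties hold. The spectrum of $D$ lies strictly inside $(1,\kappa)$, so $g\in\mathcal M_\kappa$ for small $t$.

*Quadratic case.* Here $\lambda$ is real. For $x,x'\in V$, the expression
$$\langle Bx,BDx'\rangle=\langle x,Dx'\rangle-t^2\lambda\langle\Pi x,\Pi x'\rangle$$
is symmetric in $x$ and $x'$. Let $J$ be the orthogonal projection onto $BV$, and let $\Delta=BDB^{-1}-D$. It follows that $J\Delta J$ is symmetric, and hence so is
$$D'=D+\Delta J+J\Delta^\top(I-J).$$
The matrix $D'$ agrees with $BDB^{-1}$ on $BV$ and tends to $D$ as $t\to0$. Take $g(x,z)=(D'x,\lambda z)$.

*Convex case.* Discard repetitions among the $x_k$. Put $z_k=\Pi x_k$ and $m=(1+\kappa)/2$, so that $|\lambda-m|<(\kappa-1)/2$. Two planar vectors of equal length are related by a reflection. Hence there is a symmetric $2\times2$ matrix $N_k$ with
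$$\|N_k\|\le|\lambda-m|,\qquad N_kz_k=(\lambda-m)z_k.$$

Choose $r_0$ so that the closed balls of radius $r_0$ about the points $(x_k,0)$ are disjoint. Given $\delta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[r_0,\infty)$, and satisfies $|r\chi'(r)|+|r^2\chi''(r)|\le\delta$. A fixed smooth step function of $\log(r/r_0)/K$ has these properties for large $K$. Set $\chi_k(x,z)=\chi(\|(x-x_k,z)\|)$, $e_k=(BD-DB)x_k$, and
$$F(x,z)=\tfrac12x^\top Dx+\tfrac m2|z|^2+\sum_k\chi_k(x,z)\big\{\tfrac12z^\top N_kz+e_k^\top x\big\}.$$

The Hessian of $F$ is $\operatorname{diag}(D,\ mI+\sum_k\chi_kN_k)$ plus two remainders. The first comes from derivatives of $\chi_k$ in the terms containing $N_k$, and has norm at most $3\delta\kappa$. The second comes from the terms containing $e_k$, and tends to zero uniformly as $t\to0$ for fixed $\delta$. The block-diagonal matrix has spectrum in a compact subset of $(1,\kappa)$ that does not depend on $\delta$ or $t$. Choosing first $\delta$ and then $t$ small gives $g=\nabla F\in\mathcal C_\kappa$.

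For small $t$ we have $\chi_k=1$ near $Ux_k$, so
$$g(Ux_k)=\big(DBx_k+e_k,\ t(mI+N_k)z_k\big)=(BDx_k,t\lambda z_k)=UDx_k.$$
Property 2 holds because $F$ is even in $z$. ∎

For Remark 3.3, the potential must also take the value $\frac12x_k^\top Dx_k$ at $Ux_k$. In the quadratic case this follows from property 1. In the convex case the discrepancy tends to zero with $t$. It is removed by adding a constant inside each pair of braces, which only adds to the second remainder.

### A.2 Proof of Theorem 1

Suppose that the integral is finite, and put $\psi_j=1+\log A(\mathcal C_{3+2^{j+1}})$. Since $A(\mathcal C_\kappa)$ is nondecreasing in $\kappa$, comparison with the integral over $[2^{j+2},2^{j+3}]$ gives $\sum_{j\ge1}(\psi_j/2^j)^{1/2}<\infty$. Define
$$y_j=(2^j\psi_j)^{1/2},\qquad c_j=2(\psi_j/2^j)^{1/2}.$$
The $y_j$ increase to infinity. Choose $j_0$ with $\sum_{j\ge j_0}c_j\le1/2$, and for $\operatorname{Re}s\ge0$ set
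$$\phi(s)=1-\sum_{j\ge j_0}\frac{c_js}{s+y_j},\qquad \lambda(s)=3-\frac{s}{\phi(s)}.$$
We have $|\phi-1|\le1/2$. Thus $\lambda$ is holomorphic in the open half-plane, continuous on its closure, and of linear growth. For $j\ge j_0$ and $0<|y|\le y_j$,
$$\operatorname{Re}\frac1{\lambda(iy)-3}=\sum_{k\ge j_0}\frac{c_ky_k}{y^2+y_k^2}\ge\frac{c_j}{2y_j}=2^{-j}.$$
By (7), $\lambda(iy)\in\mathbb D[3,3+2^j]\subset\mathbb D[1,3+2^j]$.

For each $n$, let $P^{(n)}$ be the polynomial of Lemma 1 with $\kappa_0=2$. Then $\log|P^{(n)}(\lambda(iy))|$ is at most $\psi_{j_0}$ for $|y|\le y_{j_0}$, and at most $\psi_j$ for $y_j<|y|\le y_{j+1}$. This nonnegative majorant does not depend on $n$. Its integral against $\omega$ is at most
$$\psi_{j_0}+\sum_{j\ge j_0}\psi_j/y_j<\infty.$$
By (6), the functions $P^{(n)}\circ\lambda$ are locally uniformly bounded in the open half-plane.

By the open mapping theorem, the $P^{(n)}$ are locally uniformly bounded on the connected open set $G=\lambda(\{\operatorname{Re}s>0\})$. This set contains $(-\infty,3)$, because $\lambda$ is real on $[0,\infty)$, starts at 3 and tends to $-\infty$. By Montel's theorem, a subsequence converges locally uniformly on $G$ to a holomorphic function $P^{(\infty)}$ with $P^{(\infty)}(0)=1$.

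The convergence hypothesis, applied to $h_0$, gives
$$\frac1{n+1}\sum_{i=0}^nP^{(n)}\Big(1+\frac{i+1}{n+2}\Big)^2\to0.$$
Hence $\int_1^2P^{(\infty)}(x)^2\,dx=0$. So $P^{(\infty)}$ vanishes on $[1,2]$, and therefore on $G$. This contradicts $P^{(\infty)}(0)=1$.

The last assertion of the theorem follows because $\int_2^\infty\kappa^{-1}(\log\kappa)^{-1-\delta/2}d\kappa<\infty$. ∎

### A.3 Proof of Theorem 2

Write $\psi(\kappa)=\log A(\mathcal H_\kappa)$. We may assume that the relevant upper limit is finite. Let $c$ be any larger number. For large $n$, let $P$ be the polynomial of Lemma 1 with $\kappa_0=2$.

In each case we choose a function $\lambda(s)$ with $\lambda(1)=0$. It will be bounded at infinity and holomorphic near the closed right half-plane, except for one simple real pole $s_0\ge n$. Applying (6) to $P(\lambda(s))\{(s_0-s)/(s_0+s)\}^n$ at $s=1$ gives
$$\int\log|P(\lambda(iy))|\,\omega(dy)\ge-n\log\frac{s_0+1}{s_0-1}\ge-4.$$

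Fix a large $y_0$. We will have $\lambda(iy)\in\Omega(\mathcal H_{\kappa(y)})$, where $\kappa(y)\ge2$ is bounded on $[-y_0,y_0]$ uniformly in $n$. Use Lemma 1 with the assumed rate on this interval, and with the bound $S_n\le A$ outside it. This gives
$$(a-o(1))\,\omega([-y_0,y_0])\log n\le4+\int_{|y|>y_0}\psi(\kappa(y))\,\omega(dy).\tag{8}$$

*Monotone case.* Take $\lambda(s)=n(1-s)/(n-s)$. Then
$$\operatorname{Re}\lambda(iy)=\frac{n(n+y^2)}{n^2+y^2}\ge1,\qquad |\lambda(iy)|^2=\frac{n^2(1+y^2)}{n^2+y^2}\le\min(1+y^2,n^2).$$
We may take $\kappa(y)=2+\min(|y|,n)$. Since $\psi(\kappa)\le c\kappa$ for large $\kappa$, the right side of (8) is at most $(2c/\pi)\log n+O(1)$. Letting $n\to\infty$ and then $y_0\to\infty$ gives $c\ge\pi a/2$.

*Quadratic case.* Take $\lambda(s)=n^2(1-s^2)/(n^2-s^2)$. Then $\lambda(iy)$ is real and lies in $[1,\min(1+y^2,n^2)]$. We may take $\kappa(y)=\{2+\min(|y|,n)\}^2$. The same calculation gives $c\ge\pi a/2$.

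*Convex case.* Fix $\delta\in(0,1)$. Put $R=4n/\delta$, $\eta=(1-\delta)/\sqrt{\log n}$, and
$$g(s)=\frac sR+\frac{\delta s}{1+s}+\eta\sqrt{\log(2+s)},\qquad \lambda(s)=1+\frac{s}{g(s)-g(1)-1}.$$
In the closed right half-plane, $\operatorname{Im}g(s)$ has the sign of $\operatorname{Im}s$. On $[0,\infty)$, the function $g$ has positive derivative and tends to infinity. The denominator therefore has exactly one zero $s_0$ in this half-plane, and that zero is real and simple. For large $n$,
$$g(n)-g(1)\le\frac\delta4+\frac\delta2+(1-\delta)(1+o(1))<1,$$
so $s_0>n$. Also $\lambda(1)=0$, and $\lambda(s)\to1+R$ at infinity.

We have $\lambda(0)=1$, and for $y\ne0$,
$$\operatorname{Re}\frac1{\lambda(iy)-1}=\frac1R+\frac{\delta}{1+y^2}+\eta\,\frac{\operatorname{Im}\sqrt{\log(2+iy)}}{y}.$$
All three terms are positive. Moreover, $\operatorname{Im}\sqrt{\log(2+iy)}\sim\pi/(4\sqrt{\log y})$ as $y\to+\infty$, and $\eta\le1$. By (7), if $y_0$ is large enough in terms of $\delta$, we may take
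$$\kappa(y)=\begin{cases}1+(1+y_0^2)/\delta,&|y|\le y_0,\\[2pt] 4(1+\delta)|y|\sqrt{\log|y|}\,/(\pi\eta),&y_0<|y|\le R,\\[2pt] 1+R,&|y|>R.\end{cases}$$

The last range contributes $O(1)$ to (8). In the middle range $\kappa(y)\ge|y|$, so $\psi(\kappa(y))\le c\,\kappa(y)/\log|y|$ when $y_0$ is large. This range contributes at most
$$\frac{8c(1+\delta)}{\pi^2\eta}\int_{y_0}^R\frac{dy}{y\sqrt{\log y}}\le\frac{16c(1+\delta)}{\pi^2(1-\delta)}\sqrt{\log n\,\log R}.$$
Divide (8) by $\log n$. Let $n\to\infty$, then $y_0\to\infty$, then $\delta\to0$. We obtain $c\ge\pi^2a/16$. ∎

## B Proofs for the optimal procedures

### B.1 Proof of Theorem 3

*(a)* Put $y^2=\kappa^2-1$. On $\mathcal M_\kappa$, step $k$ of (1) multiplies the squared distance between two runs by at most
$$1-2\gamma_k+\gamma_k^2\kappa^2=|1-\gamma_k+i\gamma_ky|^2.$$
Equality holds for $h(\theta)=(1+iy)\theta$ on $\mathbb C$. Thus
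$$S_n(\mathcal M_\kappa)=\prod_{k=1}^n|1-\gamma_k+i\gamma_ky|.\tag{9}$$
For $\gamma_k=a/(k+a)$, Euler's product for $\sinh$ bounds the right side by
$$\Gamma_n\prod_{k=1}^\infty\Big(1+\frac{a^2y^2}{k^2}\Big)^{1/2}=\Gamma_n\Big(\frac{\sinh\pi ay}{\pi ay}\Big)^{1/2}\le\Gamma_ne^{\pi ay/2}.$$

For (3), consider an eigendirection with eigenvalue $1+y^2\le\kappa$, where $y\ge0$. Let $\Delta$ denote the difference between two runs in that direction, and put $\xi_k=\Delta\theta_k+iy\,\Delta w_{k+1}$. Then
$$\xi_k=(1-\gamma_k+i\gamma_ky)\xi_{k-1},\qquad |\xi_0|\le\sqrt\kappa\,|\Delta\theta_0|,\qquad |\Delta\theta_n|\le|\xi_n|.$$
The same product bound applies with $y\le\sqrt\kappa$. Summing squares over an orthonormal eigenbasis proves the claim.

*(b)* Apply Lemma 1 to the competing procedure, and apply (6) to $P(1-s)$ at $s=1$. For every $\kappa_0>1$,
$$0\le\int\log\tilde S\big(\max\{\kappa_0,\sqrt{1+y^2}\}\big)\,\omega(dy).$$
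As $\kappa_0\downarrow1$ the integrands decrease. They have an integrable upper bound, by (9) and $\tilde S\le S$. Monotone convergence gives
$$0\le\int\log\tilde S(\sqrt{1+y^2})\,\omega(dy)\le\int\log S(\sqrt{1+y^2})\,\omega(dy)=0.$$
The last equality follows from (9), on applying (6) to each function $1-\gamma_k+\gamma_ks$ and to its reciprocal. Hence $\tilde S=S$ almost everywhere. Since $\tilde S$ is nondecreasing and $S$ is continuous, they agree everywhere. ∎

### B.2 Proof of Theorem 4

Throughout, $K$ denotes a constant that depends only on $a$ and $\tau$ and may change from line to line. Fix $N\ge N_0$. For $\alpha>0$, put
$$r=r(\alpha)=e^{(T-\alpha)/N},\qquad M(\alpha)^2=\sum_{j\ge1}b_j^2r^{2j}.$$

**Lemma 2.** *For every $\alpha>0$,*
$$\min_{|\zeta|=r}\operatorname{Re}\Phi(\zeta)\ge-\frac{\pi^2\tau^2a_N}{16\,\alpha\log^{2-\tau}(1+\alpha)},\qquad M(\alpha)^2\le\frac{KT^2}{N\min(\alpha,N)}.$$

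**Proof.** On the circle $|\zeta|=r$ we have $s=N(1-qe^{i\vartheta})$, where $q=e^{-\alpha/N}$. Write $\varphi=\arg s$ and $\beta=\ell(N)-\ell(s)=\beta_1+i\beta_2$. Direct expansion gives
$$\operatorname{Re}s\cdot\operatorname{Re}(\beta^2/s)=(\beta_1\cos\varphi+\beta_2\sin\varphi)^2-\beta_2^2\ge-\beta_2^2.$$
Integrating the derivative of $z^{\tau/2}$ along the vertical segment from $\log|1+s|$ to $\log(1+s)$ gives
$$|\beta_2|\le\tfrac\tau2\,|\arg(1+s)|\,(\log|1+s|)^{\tau/2-1}.$$
We also have
$$|\arg(1+s)|\le\arcsin q\le\frac{\pi q}2,\qquad \operatorname{Re}s\ge N(1-q)\ge\alpha\sqrt q,\qquad \log|1+s|\ge\sqrt q\,\log(1+\alpha).$$
The second bound uses $2\sinh(x/2)\ge x$, and the third then follows by concavity of the logarithm. Consequently,
$$\frac{\beta_2^2}{\operatorname{Re}s}\le\frac{\pi^2\tau^2\,q^{(1+\tau)/2}}{16\,\alpha\log^{2-\tau}(1+\alpha)}.$$
Since $q<1$, this proves the first claim.

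For the second, $\operatorname{Re}s>0$ and $|s|\le2N$ imply $a_N|\beta|^2\le KT$. The mean of $|s|^{-2}$ over the circle is $1/\{N^2(1-q^2)\}$, and $1-q^2\ge\frac12\min(\alpha/N,1)$. Parseval's identity completes the proof. ∎

**Step 1: comparison of two runs.** Consider two runs of (5) on the same $h\in\mathcal C_\kappa$. Put $x_k=u_k-u_k'$ and $f_k=h(u_k)-h(u_k')-x_k$. Let $e_k$ be the difference between their averaged errors. Since $\sum_jb_j=1$,
$$x_k=d_k-\sum_{j<k}b_{k-j}f_j,\qquad d_k=\Big(\sum_{j>k}b_j\Big)x_0-\sum_{j<k}b_{k-j}e_j.\tag{10}$$
The function $F-\frac12\|\cdot\|^2$ is convex with $(\kappa-1)$-Lipschitz gradient. Co-coercivity (Nesterov, 2004, Theorem 2.1.5) therefore gives
$$\langle f_k,x_k\rangle\ge\|f_k\|^2/(\kappa-1).$$

Define $\alpha_N>0$ by
$$\alpha_N\log^{2-\tau}(1+\alpha_N)=\pi^2\tau^2a_N\kappa/16.\tag{11}$$
For $\alpha\ge\alpha_N$, Lemma 2 gives $\operatorname{Re}\Phi\ge-1/\kappa$ on $|\zeta|=r$. Write $\|f\|_r^2=\sum_{k<N}r^{2k}\|f_k\|^2$ and $\hat f(\zeta)=\sum_{k<N}f_k\zeta^k$. By Parseval's identity,
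$$\sum_{k<N}r^{2k}\Big\langle f_k,\sum_{j<k}b_{k-j}f_j\Big\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Phi(re^{i\vartheta})\,\|\hat f(re^{i\vartheta})\|^2d\vartheta\ge-\frac{\|f\|_r^2}{\kappa}.$$
Combining this with (10) and co-coercivity yields
$$\frac{\|f\|_r^2}{\kappa-1}\le\|f\|_r\|d\|_r+\frac{\|f\|_r^2}{\kappa}.$$
Thus $\|f\|_r\le\kappa^2\|d\|_r$. Applying the Cauchy–Schwarz inequality in (10), we get
$$\|x_N\|\le\|d_N\|+\kappa^2M(\alpha)\,r^{-N}\|d\|_r\qquad(\alpha\ge\alpha_N).\tag{12}$$

**Step 2: different starting points.** Suppose that the errors are shared, so $e_j=0$. Let $r_1=r(1)$. Since $T\ge2$, we have $r_1^2-1\ge2/N$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\Big|\sum_{j>k}b_j\Big|\le M(1)\,r_1^{-k}(r_1^2-1)^{-1/2}\le KTr_1^{-k}.$$
Take $\alpha=\max(\alpha_N,1)$, so that $r\le r_1$. Then
$$\|d_N\|\le KTe^{-T}\|x_0\|,\qquad \|d\|_r\le KT\sqrt N\|x_0\|,\qquad M(\alpha)\le KT/\sqrt N.$$
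By (12) and the definition of $T$,
$$\|x_N\|\le K\kappa^2T^2e^{\alpha_N-T}\|x_0\|\le K\kappa^2e^{\alpha_N}e^{-a\log^\tau N}\|x_0\|.\tag{13}$$

**Step 3: random errors.** Compare a run satisfying Assumption 2 with the error-free run from the same point. Then $x_0=0$. The $e_j$ are orthogonal in $L^2$, with $\mathrm E\|e_j\|^2\le\sigma^2/m_j$. Hence
$$\mathrm E\|d_k\|^2\le\frac{\sigma^2}{T}e^{T(N-k)/(2N)}\sum_{i\ge1}b_i^2e^{Ti/(2N)}\le\frac{K\sigma^2}{N}e^{T(N-k)/(2N)},$$
because the sum equals $M(3T/4)^2\le KT/N$.

Now take $\alpha=\max(\alpha_N,T/2)$. Then $M(\alpha)^2\le KT/N$. Since $\alpha\le\alpha_N+T/2$, we also have $r^{-2i}\le e^{2\alpha_N}e^{-Ti/N}$ for $1\le i\le N$. Therefore
$$r^{-2N}\,\mathrm E\|d\|_r^2\le\frac{K\sigma^2e^{2\alpha_N}}{N}\sum_{i\ge1}e^{-Ti/(2N)}\le\frac{K\sigma^2e^{2\alpha_N}}{T}.$$
By (12),
$$(\mathrm E\|x_N\|^2)^{1/2}\le K\kappa^2e^{\alpha_N}\sigma/\sqrt N.\tag{14}$$

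**Step 4: conclusion.** Assumption 1 follows from (5) by induction. A block uses
$$\sum_{j<N}m_j\le N+T\sum_{i\ge1}e^{-Ti/(2N)}\le3N$$
observations. If the last block completed by time $n$ has length $N$, then $n\le12N$, and so $\log^\tau n\le\log^\tau N+\log^\tau12$. If no block is complete, then $n<3N_0$ and $\theta_n=\theta_0$. The error-free run from $\theta_\star$ stays at $\theta_\star$.

Thus (13), (14) and the triangle inequality give both bounds of the theorem. The constant is finite because $a_N\le2a$. Let $C(\kappa)$ be the smallest constant that works and is at least one.

Finally, fix $\delta>0$. All but finitely many blocks have $a_N\le a+\delta$. For these blocks, (11) gives, uniformly in $N$,
$$\alpha_N\le(1+o(1))\frac{\pi^2\tau^2(a+\delta)}{16}\,\frac{\kappa}{\log^{2-\tau}\kappa}\qquad(\kappa\to\infty).$$
For each remaining block, use $\|f_j\|\le\kappa\|x_j\|$ directly in (10). This shows that (13) and (14) hold with $K\kappa^2e^{\alpha_N}$ replaced by a polynomial in $\kappa$. These finitely many blocks do not affect the upper limit. Letting $\delta\to0$ proves the bound on $C(\kappa)$. ∎
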